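\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ltwo}{\mathrm{L}^2}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\textbf{A short proof of the weak Poincar\'e inequality for
deterministic-scan Metropolis-within-Gibbs samplers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.7em}
\setlength{\parindent}{0pt}

\begin{abstract}
Gao, Roberts and Wang derived a weak Poincar\'e inequality for a two-component
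deterministic-scan Metropolis-within-Gibbs sampler from those of the exact Gibbs
sampler and of the two conditional updates. We give a short, self-contained
proof of their theorem, with the same constants. One triangle inequality
compares the two samplers directly, so no intermediate or adjoint chain is
needed. The argument also shows that the errors of the conditional updates can
be added instead of composed, which improves a convergence bound in their
Normal--inverse-gamma example from $n^{-1/14}$ to $n^{-1/4}$. The comparison
extends to any number of components.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A deterministic-scan Gibbs (DG) sampler redraws each component in turn from its
full conditional. A Metropolis-within-Gibbs (MwG) sampler replaces each draw by
one step of a Markov chain that preserves this conditional. One would like to
know how much the replacement slows convergence. When the conditional chains
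have no uniform spectral gap, convergence can be subgeometric, and weak
Poincar\'e inequalities (WPIs) \cite{RW,ALPW} are a natural way to measure it.

For two components, Gao, Roberts and Wang \cite[Theorem 3.1]{GRW} answered the
question as follows. Write $G_1G_2$ for the DG sampler and $H_1H_2$ for the MwG
sampler. If $K_0^*$ describes the WPI of the former, and $K_1^*,K_2^*$ the
averaged WPIs of the conditional chains, then the latter satisfies a WPI with
\[
  K^*(v)=2K_1^*\Big(K_2^*\big(\tfrac12K_0^*(v/4)\big)\Big).
\]
Their proof can replace only the leftmost factor of a product. It therefore
follows the route
\[
  G_1G_2\;\longrightarrow\;G_2G_1\;\longrightarrow\;H_2G_1
  \;\longrightarrow\;G_1H_2\;\longrightarrow\;H_1H_2 .
\]
This takes two applications of a lemma that passes a WPI to the adjoint chain,
two applications of a replacement theorem, a rescaling lemma for the oscillation
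seminorm, and a chaining theorem. The purpose of this note is to show that the
route can be bypassed.

\subsection{Main result and structure}
We reprove the theorem of \cite{GRW} as Theorem~\ref{thm:main}. Given a function
$f$, set $g=H_2f$ and consider the two mean conditional variances met in
computing $H_1H_2f$:
\[
  a=\|f-G_2f\|^2,\qquad b=\|g-G_1g\|^2 .
\]
If $f$ has oscillation one, an MwG sweep reduces $\|f\|^2$ by at least
$K_2^*(a)+K_1^*(b)$, directly from the hypotheses. A Gibbs sweep reduces it by
at most $3(a+b)$, by the triangle inequality. Convexity then gives the theorem.

The proof compares the two Dirichlet forms at the same function, which the route
through adjoints does not do; see \cite[Remark 3.4]{GRW}.
Theorem~\ref{thm:many} records this comparison for any number of components, a
case left open in \cite[Remark 3.9]{GRW}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:two} contains the
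whole proof of the main theorem. Section~\ref{sec:many} gives the extension and
Section~\ref{sec:example} an example; the main proof depends on neither.

\subsection{Related work}
The closest work is \cite{GRW}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know. We keep two of its elementary ingredients,
and prove both here. One is the integration of a conditional WPI
\cite[Lemma 3.2]{GRW}, which was used for hybrid slice sampling in \cite{PRSW}
and in greater generality in \cite{Qin}. The other is the splitting of the loss
of squared norm over the steps of a sweep \cite[Lemma 3.4]{GRW}. The formalism
of the functions $K^*$, and the use of positivity to pass from a kernel to its
square, come from \cite{ALPW}. Two intractable conditionals were treated under
spectral gap assumptions in \cite{Qin}.

Following a vector through a sweep and controlling its displacement by the
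triangle inequality is a classical device for products of operators; see, for
example, \cite{BPWX}. Kwon, Jones and Qin \cite{KJQ} and Kwon \cite{Kwon} use it
to compare the spectral gaps of deterministic and random scans with $d$
components. Their comparisons of MwG with Gibbs samplers require the conditional
updates to contract uniformly, so they do not cover Theorem~\ref{thm:main}.
Under that condition, chaining their bounds through the random scans relates the
two deterministic scans with a loss of order $d^2$. The corresponding bound in
Remark~\ref{rmk:gap} does not depend on $d$.

Finally, Lemma~\ref{lem:many}, which is used only for the extension, generalizes
the quantum union bound of J.~Gao \cite{JGao}: that bound is the case where
every $H_i$ is the identity. Our proof is in the spirit of the elementary proofs
in \cite{KMW,OV}. The relevance of the union bound to Gibbs samplers was pointed
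out in \cite{Kwon}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov chain theory}
For a probability measure $\mu$, let $\Ltwo_0(\mu)$ be the space of centred
functions in the real Hilbert space $\Ltwo(\mu)$, and let
$\|f\|_\osc=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. Recall that
$\Var_\mu(f)\le\|f\|_\osc^2/4$. A $\mu$-invariant Markov operator $T$ increases
neither $\|\cdot\|_\mu$ nor $\|\cdot\|_\osc$. Its Dirichlet form is
$\E_\mu(T,f)=\langle(I-T)f,f\rangle_\mu$, so that
\[
  \E_\mu(T^*T,f)=\|f\|_\mu^2-\|Tf\|_\mu^2 .
\]

\subsection{Weak Poincar\'e inequalities}
Let $\beta:(0,\infty)\to[0,\infty)$ be nonincreasing, with limit $0$ at
infinity. We say that $T$ satisfies a \emph{WPI with function $\beta$} if
\[
  \Var_\mu(f)\le s\,\E_\mu(T,f)+\beta(s)\|f\|_\osc^2
  \qquad\text{for all $s>0$ and all bounded $f$.}
\]
The convex conjugate of $u\mapsto u\beta(1/u)$, with value $0$ at $u=0$, is
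\[
  K^*(v)=\sup_{s>0}\frac{(v-\beta(s))_+}{s}\in[0,\infty],\qquad v\ge0 .
\]
This formula shows that $K^*$ is convex and nondecreasing, that $K^*(0)=0$, and
that for $v,w\ge0$,
\begin{equation}\label{eq:dual}
  K^*(v)\le w\quad\Longleftrightarrow\quad
  v\le sw+\beta(s)\ \text{ for all }s>0 .
\end{equation}
Hence the WPI is equivalent to the \emph{$K^*$-WPI}
\[
  K^*\bigg(\frac{\|f\|_\mu^2}{\|f\|_\osc^2}\bigg)
  \le\frac{\E_\mu(T,f)}{\|f\|_\osc^2},
  \qquad f\in\Ltwo_0(\mu),\quad 0<\|f\|_\osc<\infty .
\]
As in \cite[Lemma 2.4(3)]{GRW}, the conjugates in the main theorem are
understood to satisfy
\begin{equation}\label{eq:norm}
  K^*(v)\le v\qquad\text{for }0\le v\le1/4 .
\end{equation}
Remark~\ref{rmk:norm} discusses this normalization.

\subsection{Two-component Gibbs samplers}
Let $\Pi$ be a probability measure on a product $\mathcal X\times\mathcal Y$ of
Polish spaces, with marginals $\Pi_X,\Pi_Y$ and conditionals $\Pi(\dd y|x)$,
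$\Pi(\dd x|y)$. Norms, inner products and Dirichlet forms without a subscript
refer to $\Pi$. Let $H_{1|x}$ and $H_{2|y}$ be measurable families of Markov
kernels, reversible for $\Pi(\cdot|x)$ and $\Pi(\cdot|y)$ respectively. Define
$\Pi$-invariant Markov operators by
\begin{align*}
  G_1f(x,y)&=\int f(x,y')\,\Pi(\dd y'|x), &
  H_1f(x,y)&=\int f(x,y')\,H_{1|x}(\dd y'|y),\\
  G_2f(x,y)&=\int f(x',y)\,\Pi(\dd x'|y), &
  H_2f(x,y)&=\int f(x',y)\,H_{2|y}(\dd x'|x).
\end{align*}
The DG sampler is $P=G_1G_2$ and the MwG sampler is $P_{1,2}=H_1H_2$.

Each $G_i$ is a conditional expectation, hence an orthogonal projection. Since
$G_if$ depends only on the coordinate that $H_i$ leaves fixed,
\begin{equation}\label{eq:fix}
  H_iG_i=G_i .
\end{equation}
Integrating over that coordinate shows that $H_i$ is self-adjoint, and that it
is \emph{positive}, meaning $\langle H_if,f\rangle\ge0$ for all $f$, whenever
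its conditional kernels are.

\section{Comparison results for DG sampling}

\subsection{MwG sampler with two intractable conditionals}\label{sec:two}
We first state the assumptions and the theorem of \cite{GRW}. We then bound the
loss of squared norm from below for an MwG step (Lemma~\ref{lem:step}) and from
above for a Gibbs sweep (Lemma~\ref{lem:sweep}), and combine the two bounds.

\begin{assumption}\label{asp:1}
For every $x$, the $\Pi(\cdot|x)$-reversible kernel $H_{1|x}$ is positive and
satisfies a WPI with function $\beta_1(\cdot,x)$.
\end{assumption}

\begin{assumption}\label{asp:2}
For every $y$, the $\Pi(\cdot|y)$-reversible kernel $H_{2|y}$ is positive and
satisfies a WPI with function $\beta_2(\cdot,y)$.
\end{assumption}

\begin{assumption}\label{asp:0}
The operator $P^*P$ satisfies a WPI with function $\beta_0$.
\end{assumption}

The functions $\beta_1,\beta_2$ are taken to be measurable in their second
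argument. Put
\[
  \beta_1(s)=\int\beta_1(s,x)\,\Pi_X(\dd x),\qquad
  \beta_2(s)=\int\beta_2(s,y)\,\Pi_Y(\dd y).
\]
The integrands may be truncated at $1/4$, in which case these averages tend to
$0$ by dominated convergence. Let $K_i^*$ be the conjugate associated with
$\beta_i$, for $i=0,1,2$.

\begin{theorem}[{\cite[Theorem 3.1]{GRW}}]\label{thm:main}
Let Assumptions~\ref{asp:1}--\ref{asp:0} hold, with $K_1^*,K_2^*$ normalized as
in \eqref{eq:norm}. Then $P_{1,2}^*P_{1,2}$ satisfies the $K^*$-WPI with
\[
  K^*(v)=2K_1^*\Big(K_2^*\big(\tfrac12K_0^*(v/4)\big)\Big).
\]
\end{theorem}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{asp:1} and~\ref{asp:2}, if $\|h\|_\osc\le1$ and
$i\in\{1,2\}$, then
\[
  K_i^*\big(\|h-G_ih\|^2\big)\le\|h\|^2-\|H_ih\|^2 .
\]
\end{lemma}

\begin{proof}
By symmetry take $i=1$. For $\Pi_X$-almost every $x$, the function $h(x,\cdot)$
has oscillation at most one under $\Pi(\cdot|x)$. Apply Assumption~\ref{asp:1}
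to it and integrate over $x$:
\[
  \|h-G_1h\|^2\le s\big(\|h\|^2-\langle H_1h,h\rangle\big)+\beta_1(s),
  \qquad s>0 .
\]
As $H_1$ is self-adjoint with spectrum in $[0,1]$, we have
$\langle H_1h,h\rangle\ge\|H_1h\|^2$. Now use \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:sweep}
For $f\in\Ltwo(\Pi)$, put $g=H_2f$, $a=\|f-G_2f\|^2$ and $b=\|g-G_1g\|^2$. Then
\[
  \E(P^*P,f)\le3(a+b).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fix}, $\|g-G_2f\|=\|H_2(f-G_2f)\|\le\sqrt a$. Since $I-G_1$ is a
contraction, the triangle inequality gives $\|(I-G_1)G_2f\|\le\sqrt a+\sqrt b$.
By Pythagoras' theorem,
\[
  \|f\|^2-\|G_1G_2f\|^2=a+\|(I-G_1)G_2f\|^2
  \le a+\big(\sqrt a+\sqrt b\big)^2\le3(a+b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By homogeneity, it suffices to consider $f\in\Ltwo_0(\Pi)$ with $\|f\|_\osc=1$.
Put $v=\|f\|^2$ and take $g,a,b$ as in Lemma~\ref{lem:sweep}, so that
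$\|g\|_\osc\le1$ and $a,b\le v\le1/4$. Convexity of $K_0^*$,
Assumption~\ref{asp:0} and Lemma~\ref{lem:sweep} give, in turn,
\[
  K_0^*(v/4)\le\tfrac14K_0^*(v)\le\tfrac14\E(P^*P,f)\le a+b .
\]
On $[0,1/4]$ the function $\varphi=K_1^*\circ K_2^*$ is convex and
nondecreasing, and by \eqref{eq:norm} it lies below both $K_1^*$ and $K_2^*$.
Lemma~\ref{lem:step} therefore yields
\begin{align*}
  \E(P_{1,2}^*P_{1,2},f)
  &=\big(\|f\|^2-\|H_2f\|^2\big)+\big(\|g\|^2-\|H_1g\|^2\big)\\
  &\ge K_2^*(a)+K_1^*(b)
   \ge2\varphi\Big(\frac{a+b}2\Big)
   \ge2\varphi\big(\tfrac12K_0^*(v/4)\big).\qedhere
\end{align*}
\end{proof}

\begin{remark}
The same lines give $v/3$ in place of $v/4$. They also allow $\varphi$ to be any
convex nondecreasing minorant of $\min\{K_1^*,K_2^*\}$ on $[0,1/4]$. This
includes the reversed composition $K_2^*\circ K_1^*$ of \cite[Remark 3.5]{GRW}.
\end{remark}

\begin{remark}\label{rmk:norm}
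The normalization \eqref{eq:norm} loses nothing relative to \cite{GRW}, where it
is listed as a general property of conjugates and used in the proof. By
\eqref{eq:dual}, it says exactly that $\beta(s)\ge(1-s)/4$ for $s<1$, so it can
always be arranged without changing $\beta$ on $[1,\infty)$. For atomless
conditionals it is automatic: test Assumption~\ref{asp:1} or~\ref{asp:2} on the
indicator of a set of conditional probability $1/2$, whose Dirichlet form is at
most $1/4$ by positivity.

It cannot be omitted in degenerate cases. Let $\mathcal X$ be a single point,
$\Pi_Y$ nondegenerate and $H_i=G_i$. Then
$\beta_0(s)=\beta_1(s)=\frac14\mathbf 1_{\{s<1\}}$ and
$\beta_2(s)=\frac14\mathbf 1_{\{s<1/8\}}$ satisfy the three assumptions, and the
formula would give the impossible bound $K^*(v)=2v$. Theorem~\ref{thm:many}
below needs no normalization.
\end{remark}

\subsection{MwG sampler with any number of intractable conditionals}
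\label{sec:many}
Now let $\Pi$ be a probability measure on a product of $d\ge2$ Polish spaces.
Let $G_i$ redraw the $i$th component from its conditional given the others,
$x_{-i}$. Let $H_i$ update that component by a kernel that is reversible for
this conditional, is positive, and satisfies a WPI with function
$\beta_i(\cdot,x_{-i})$. Write $\beta_i(s)$ for the $\Pi$-average of
$\beta_i(s,x_{-i})$, and set
\[
  P=G_1\cdots G_d,\qquad Q=H_1\cdots H_d,\qquad
  \beta_+=\beta_1+\dots+\beta_d .
\]

\begin{theorem}\label{thm:many}
For all bounded $f$ and all $s>0$,
\begin{equation}\label{eq:many}
  \tfrac14\,\E(P^*P,f)\le s\,\E(Q^*Q,f)+\beta_+(s)\|f\|_\osc^2 .
\end{equation}
Consequently, under Assumption~\ref{asp:0}, $Q^*Q$ satisfies the $K^*$-WPI with
$K^*(v)=K_+^*\big(\frac14K_0^*(v)\big)$, where $K_+^*$ is the conjugate
associated with $\beta_+$.
\end{theorem}

The only new ingredient is a replacement for Lemma~\ref{lem:sweep}.

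\begin{lemma}\label{lem:many}
For $f\in\Ltwo(\Pi)$, put $f_d=f$, $f_{i-1}=H_if_i$ and $r_i=(I-G_i)f_i$ for
$i=d,\dots,1$. Then
\[
  \E(P^*P,f)\le4\sum_{i=1}^d\|r_i\|^2 .
\]
\end{lemma}

\begin{proof}
Put $g_d=f$, $g_{i-1}=G_ig_i$ and $e_i=f_i-g_i$. By \eqref{eq:fix},
$e_{i-1}=G_ie_i+H_ir_i$. The two terms are orthogonal, since
$\langle G_ie_i,H_ir_i\rangle=\langle H_iG_ie_i,r_i\rangle
=\langle G_ie_i,r_i\rangle=0$. Hence
\[
  \|e_{i-1}\|^2\le\|e_i\|^2-\|(I-G_i)e_i\|^2+\|r_i\|^2 .
\]
Summing over $i$ and using $e_d=0$ gives
$\sum_i\|(I-G_i)e_i\|^2\le\sum_i\|r_i\|^2$. Therefore
\[
  \|f\|^2-\|Pf\|^2=\sum_i\|(I-G_i)g_i\|^2
  =\sum_i\|r_i-(I-G_i)e_i\|^2\le4\sum_i\|r_i\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Constant functions are trivial, so let $\|f\|_\osc=1$. Then $\|f_i\|_\osc\le1$
for all $i$. Lemma~\ref{lem:step}, applied with the $i$th component as $y$ and
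the others as $x$, gives with \eqref{eq:dual}
\[
  \|r_i\|^2\le s\big(\|f_i\|^2-\|f_{i-1}\|^2\big)+\beta_i(s).
\]
Since $f_0=Qf$, summing over $i$ and applying Lemma~\ref{lem:many} proves
\eqref{eq:many}. For centred $f$, \eqref{eq:dual} and Assumption~\ref{asp:0}
then give
\[
  \E(Q^*Q,f)\ge K_+^*\big(\tfrac14\E(P^*P,f)\big)
  \ge K_+^*\big(\tfrac14K_0^*(\|f\|^2)\big).\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:gap}
If all the conditional kernels have spectral gap at least $\gamma_*>0$, we may
take $\beta_+(1/\gamma_*)=0$. Then \eqref{eq:many} and density of the bounded
functions give $\E(Q^*Q,f)\ge\frac{\gamma_*}{4}\E(P^*P,f)$ on $\Ltwo(\Pi)$, for
every $d$.
\end{remark}

For polynomial WPIs, the exponent in the resulting bound is that of the slowest
update.

\begin{corollary}\label{cor:poly}
Suppose that $\E(P^*P,f)\ge\gamma\|f\|^2$ on $\Ltwo_0(\Pi)$, and that
$\beta_i(s)\le Cs^{-\alpha_i}$ for all $i$ and all $s\ge1$, where
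$\gamma,C,\alpha_i>0$. Put $\alpha=\min_i\alpha_i$. Then there is $C'<\infty$
such that $\|Q^nf\|^2\le C'n^{-\alpha}\|f\|_\osc^2$ for all bounded
$f\in\Ltwo_0(\Pi)$ and all $n\ge1$.
\end{corollary}

\begin{proof}
We may assume $\gamma\le1\le C$ and $\|f\|_\osc=1$. Put
$v_n=\|Q^nf\|^2\le1/4$. Applying \eqref{eq:many} to $Q^nf$ gives
\[
  \gamma v_n\le4s(v_n-v_{n+1})+4dCs^{-\alpha},\qquad s\ge1 .
\]
Suppose $v_{n+1}>0$ and choose $s=(8dC/(\gamma v_n))^{1/\alpha}$. Then
$v_n-v_{n+1}\ge c\,v_n^{1+1/\alpha}$, with
$c=\frac\gamma8\big(\frac{\gamma}{8dC}\big)^{1/\alpha}$. Convexity of
$t\mapsto t^{-1/\alpha}$ gives
$v_{n+1}^{-1/\alpha}\ge v_n^{-1/\alpha}+c/\alpha$. Hence
$v_n\le(\alpha/(cn))^\alpha$ for all $n\ge1$.
\end{proof}

\section{Toy example: the Normal--inverse-gamma distribution}
\label{sec:example}
Consider the target of \cite[Section 5]{GRW}, whose conditionals are
\[
  \tau\,|\,\xi\sim\Gamma\big(1,\rho+\xi^2/2\big),\qquad
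  \xi\,|\,\tau\sim\mathcal N(0,1/\tau),
\]
for a parameter $\rho>0$. Both are updated by Gaussian Random Walk Metropolis
steps with a fixed proposal variance $\sigma_0^2$. For this illustration we take
the model-specific estimates from \cite[Lemma 5.2 and the proof of
Theorem 5.2]{GRW}: the operator $P^*P$ has a spectral gap, and as $s\to\infty$,
\[
  \beta_1(s)=O\big(s^{-1/4}\big),\qquad
  \beta_2(s)=O\big(s^{-\min\{1/2,\;\rho/(2\sigma_0^2)\}}\big).
\]
With these estimates, Corollary~\ref{cor:poly} gives, for bounded
$f\in\Ltwo_0(\Pi)$ and $n\ge1$,
\[
  \|P_{1,2}^nf\|^2\le C'\,n^{-\min\{1/4,\;\rho/(2\sigma_0^2)\}}\,\|f\|_\osc^2 .
\]
From the same estimates, \cite[Theorem 5.2]{GRW} obtains the exponent $1/14$
when $\rho>\sigma_0^2$, and $\rho/(4\rho+10\sigma_0^2)$ otherwise. The exponent
above equals $1/4$ in the first case and is strictly larger in both.

\end{document}
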